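# Inferring a Graph of Bounded Degree from a Walk Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a string $x$ of $n$ colors, the graph inference from a walk asks for the smallest undirected edge-colored graph of maximum degree at most $k$ in which some walk spells $x$. A linear chain gives a solution with $n$ edges, and the optimum can be found in polynomial time for $k=2$. We prove that for every fixed $k\ge3$ and $\varepsilon>0$ it is NP-hard, under randomized reductions with one-sided error, to distinguish strings with optimum at most $n^{\varepsilon}$ from strings with optimum at least $n^{1-\varepsilon}$. For trees of maximum degree at most $k$ we prove the same gap by a deterministic reduction. Both results need only $k+1$ colors, which is the fewest possible. In contrast, for fixed $k$ and any alphabet, a polynomial-time algorithm finds a graph of maximum degree at most $2k+1$ whose size is polynomial in the optimum for degree $k$.

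## 1. Introduction

Suppose that we move through an unknown undirected edge-colored graph and record only the colors of the edges we pass. Aslam and Rivest [1] posed the problem of finding the smallest graph of maximum degree at most $k$ that explains such a record, and solved it in polynomial time for $k=2$. Raghavan [13] gave a faster algorithm and proved NP-completeness for every $k\ge3$. Maruyama and Miyano [10] showed that the smallest tree can be found in linear time when the degree is unbounded. They also proved that the problem for trees is NP-complete and MAXSNP-hard under any degree bound $k\ge 3$ [11]. To our knowledge, no lower bound beyond a constant factor has been known for approximating either bounded-degree problem (see also [4]).

For the purpose of inference, an exact optimum is more than one needs. Occam's razor [2] suggests looking for any explanation of size at most $opt^{\,c}\,n^{1-\varepsilon}$, where $n$ is the length of the data. The hardness results above leave this possibility open.

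Maruyama and Miyano [10] point out the analogy with the minimum consistent automaton problem. For that problem, Pitt and Warmuth [12] excluded approximation within any polynomial of the optimum, and Chalermsook, Laekhanukit and Nanongkai [3] obtained the gap $n^\varepsilon$ versus $n^{1-\varepsilon}$. Dumitru, Yoshinaka and Shinohara [5] recently proved inapproximability for prefix-closed samples, and NP-completeness for the prefixes of one string. All these results depend on data that tell the machine what it must not do. A walk is a single positive example, and the inferred graph may have several edges of one color at a vertex. Only the degree bound keeps the graph from explaining every string.

This paper determines the approximability of both bounded-degree problems up to a factor $n^{\varepsilon}$. For every fixed $k\ge3$, we show that it is hard to distinguish an optimum of at most $n^\varepsilon$ from one of at least $n^{1-\varepsilon}$. Consequently, no polynomial-time algorithm guarantees size $opt^{\,c}\,n^{1-\varepsilon}$ for graphs unless NP = ZPP, or for trees unless P = NP.

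We use $k+1$ colors, and this number cannot be lowered. With $k$ colors, every string can be traced in a properly colored $K_{k,k}$, and the smallest tree found by the algorithm of [10] already has degree at most $k$.

The proof for graphs does not use the PCP theorem. We generate the string by a random process that uses up all the branching available in a graph of degree $k$. A small graph explaining the string can then spend almost none of its walks on strings that the process never produces. In this way positive data impose negative constraints, and these encode a 3-coloring. Comparing entropy with capacity is classical in the theory of finite-state encoders [8], and our final union bound is the usual Occam argument [2]. The main step is to show that, for undirected graphs, attaining the capacity forces a solution of an NP-hard problem. The proof for trees is different. It takes a graph product before the reduction, an idea we borrow from [3].

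Section 2 fixes the notation. Sections 3 and 4 treat graphs and trees, respectively. Section 5 states the consequences for approximation and shows that the gap for graphs disappears when the output may have degree $2k+1$.

## 2. Preliminaries

The reversal of a string $x$ is denoted by $x^R$. Each edge of an undirected graph gives two opposite *arcs* $e$ and $\bar e$. The degree of a vertex is the number of arcs leaving it. The edge-colored graphs we construct are simple, while our lower bounds also hold when loops and parallel edges are allowed. An edge-coloring is *proper* if the arcs leaving each vertex have distinct colors.

We use the terminology of [10]. A *partial walk* is a sequence of consecutive arcs, with repetitions allowed, and its *trace* is the string of their colors. It is a *walk* if it uses every edge. A graph *realizes* $x$ if it has a walk with trace $x$.

**Definition.** Let $\mathrm{graph}_k(x)$ be the least number of edges in a graph of maximum degree at most $k$ that realizes $x$. Let $\mathrm{tree}_k(x)$ be the same minimum over trees.

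Unused edges can be deleted, so a partial walk suffices for an upper bound. For $k\ge2$ we have $\mathrm{graph}_k(x)\le \mathrm{tree}_k(x)\le |x|$. Counting vertices instead of edges changes these quantities by at most a constant factor. Throughout, $k$ is fixed, and hidden constants may depend on it.

We need a version of the standard butterfly network. Its *inputs* and *outputs* are dangling edges, whose free ends are attached later.

**Fact 1.** Let $\Delta\ge3$, $s=\lfloor\Delta^2/4\rfloor$ and $h\ge1$. There is a network, called the *$(\Delta,h)$-butterfly*, with the following properties.

1. Every vertex has degree $\Delta$.
2. The edges form layers $0,\dots,2h$, each with at most $s^h$ edges. Layer $0$ consists of $s^h$ inputs, and layer $2h$ of $s^h$ outputs.
3. Every input is joined to every output by a path that takes one edge from each layer, in order.

*Proof.* A *switch* is a complete bipartite graph with $\lfloor\Delta/2\rfloor$ vertices on each side. Each left vertex has $\lceil\Delta/2\rceil$ incoming wires, and each right vertex has as many outgoing wires. Thus a switch connects each of $s$ incoming wires to each of $s$ outgoing wires. Index the wires of each even layer by $\{1,\dots,s\}^h$. For $1\le j\le h$ and each setting of the coordinates other than the $j$th, put a switch between the corresponding wires of layers $2j-2$ and $2j$. A path can choose the $j$th coordinate freely at stage $j$. $\square$

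## 3. Inferring a graph of bounded degree from a walk

This section deals with the following problem.

**Instance:** A string $x$ of colors.

**Problem:** Find a graph of maximum degree at most $k$ that realizes $x$ and has $\mathrm{graph}_k(x)$ edges.

**Theorem 1.** Let $k\ge3$ and $0<\varepsilon<1/2$. There is a randomized polynomial-time algorithm that transforms a graph $\Gamma$ into a string $x$ over $k+1$ colors such that, with $n=|x|$:

1. If $\Gamma$ is 3-colorable, then always $\mathrm{graph}_k(x)\le n^\varepsilon$.
2. Otherwise, $\mathrm{graph}_k(x)\ge n^{1-\varepsilon}$ with probability at least $1/2$.

We first transform $\Gamma$ into a regular multipartite graph. Partitioning the edges of a graph into cliques is a known NP-complete problem [7], but we need a version with a stronger promise.

**Lemma 1.** Let $\Gamma$ have vertices $1,\dots,m-1$, where $m\ge3$. One can compute an integer $\nu=m^{O(1)}$ in polynomial time such that the following holds. For every $D\ge\nu$, one can construct in time polynomial in $m$ and $D$ an $m$-partite graph $H$, with parts $T_0,\dots,T_{m-1}$ and a distinguished edge $e^*$, satisfying:

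(a) Each part has $m(m+1)\nu^2D$ vertices, and each vertex has exactly $D$ neighbors in every other part.

(b) If $\Gamma$ is 3-colorable, the edges of $H$ can be partitioned into $m$-cliques.

(c) If $\Gamma$ is not 3-colorable, no $m$-clique of $H$ contains $e^*$.

*Proof.* We build an $m$-partite graph $H_0$ and then make it regular.

The *core* of $H_0$ has a vertex $*$ in part $0$ and vertices $(i,c)$, $c\in\mathbb Z_3$, in each part $i\ge1$. The vertex $*$ is adjacent to all other core vertices. For $1\le i<j$ and $\delta\in\mathbb Z_3$, let $M_{ij}^\delta$ be the matching that joins $(i,c)$ to $(j,c+\delta)$ for all $c$. The core contains $M^1_{ij}$ and $M^2_{ij}$. It contains $M^0_{ij}$ exactly when $ij$ is not an edge of $\Gamma$.

A *gadget* for $i<j$ with parameter $\delta$ is obtained from the usual transversal design as follows. Take a prime $q$ with $m\le q\le2m$ and new points $[l,z]$ in part $l$, for $0\le l<m$ and $z\in\mathbb Z_q$. For $y,b\in\mathbb Z_q$, call $\{[l,y+lb]:0\le l<m\}$ a *line*. Two points in different parts lie on exactly one line. Make two changes.

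1. For $c=0,1,2$, replace $[i,0]$ by the core vertex $(i,c)$ in the line through $[i,0]$ and $[j,c]$.
2. For $c=0,1,2$, replace $[j,c]$ by the core vertex $(j,c+\delta)$ in all lines.

All points other than $[j,0],[j,1],[j,2]$ remain as *private* vertices of the gadget. The modified lines are edge-disjoint $m$-cliques. Their edges are $M^\delta_{ij}$ together with some edges having a private end. The latter set does not depend on $\delta$. Indeed, after the first change, the points $[j,0],[j,1],[j,2]$ have the same private neighbors, namely all private vertices outside part $j$ except $[i,0]$.

For each pair $1\le i<j$, take one gadget if $ij$ is an edge of $\Gamma$, and two otherwise. Let $H_0$ consist of the core, the private vertices, and all gadget edges with a private end.

If $f$ is a 3-coloring of $\Gamma$, the three cliques $\{*\}\cup\{(i,f(i)+c):i\ge1\}$ cover the edges at $*$ and one matching for each pair $i<j$. Choosing the gadget parameters to cover the remaining matchings partitions $H_0$ into $m$-cliques. Conversely, an $m$-clique containing $*$ lies in the core and gives a 3-coloring.

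For every $\Gamma$, each vertex $t$ of $H_0$ has the same number $D(t)$ of neighbors in all other parts. To see this, choose the gadget parameters to cover all core matchings except the $M^2_{ij}$, and remove the gadget cliques. In what remains, $*$ has three neighbors in each other part, and the other core vertices have one.

Add isolated vertices so that all parts have a common size $\nu$. The sum of $D(t)$ over a part is the number of edges between that part and any other, so it is the same for all parts. Hence, for some $K\le\nu D$, each part $i$ has a list $g_1(i),\dots,g_K(i)$ in which every vertex $t$ of the part occurs $D-D(t)$ times. Put
$$Z=m(m+1)\nu D,\qquad \beta_b=m\nu D+b\quad(1\le b\le K).$$
The vertices of $H$ are the pairs $(t,y)$, where $t$ is a vertex of $H_0$ and the *level* $y$ is an integer modulo $Z$. Each level carries a copy of $H_0$. In addition, for every $b$ and $y$, we add the clique
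$$\{(g_b(i),\,y+i\beta_b):0\le i<m\}.$$
Its edge between parts $i<j$ has level difference $(j-i)\beta_b$. This number lies strictly between $0$ and $Z$ and determines $b$. So the added cliques are edge-disjoint from one another and from the copies of $H_0$. This proves (a) and (b).

Let $e^*$ join $*$ to the core vertex $(1,0)$ on level $0$. A common neighbor of its ends in part $l\ge2$ on a nonzero level would give $l\beta_b=(l-1)\beta_{b'}$ for some $b,b'$. This is impossible because
$$l\beta_b>lm\nu D\ge(l-1)(m+1)\nu D\ge(l-1)\beta_{b'}.$$
An $m$-clique containing $e^*$ therefore lies on level $0$ and contains $*$. This proves (c). $\square$

We next define the string. The colors are $0,1,\dots,k$, and we write $d=k-1$.

Let $B$ be the tree whose non-leaf vertices have degree $k$ and whose leaves are all at distance $\rho$ from its center. It has $m=kd^{\rho-1}$ leaves, which we number $0,\dots,m-1$. Take the least $\rho\ge1$ with $m>|V(\Gamma)|$, and add isolated vertices to $\Gamma$ until it has $m-1$ vertices. Color $B$ properly with $1,\dots,k$. Let $c_i$ be the color of the edge at leaf $i$. For $i\ne j$, let $w_{ij}$ be the trace of the path from leaf $i$ to leaf $j$, and put
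$$p_{ij}=d^{-(|w_{ij}|-1)}.$$
This is the probability that a non-backtracking random walk from leaf $i$ ends at leaf $j$. Thus $p_{ij}=p_{ji}$ and $\sum_{j\ne i}p_{ij}=1$.

Split the $k+1$ colors as evenly as possible into sets $C_0$ and $C_1$ with $0\in C_0$. Put
$$s=\lfloor k^2/4\rfloor,\qquad s'=|C_0||C_1|=\lfloor(k+1)^2/4\rfloor>s.$$
Let $h\ge2$ be the least integer with $s^h\ge\nu$ and $(s')^{h-2}\ge m(m+1)\nu^2s^h$. Then $h=O(\log m)$. Let $H$ be the graph of Lemma 1 for $D=s^h$. Give each vertex $t$ of $H$ a *name*
$$u_t\in 0\,(C_1C_0)^{h-2}\,C_1\,0$$
of length $2h-1$, so that the names within each part are distinct. The choice of $h$ makes this possible.

Let $t_0$ be an end of $e^*$, and generate $t_1,\dots,t_r$ by the following Markov chain. From a vertex of $T_i$, choose $j\neq i$ with probability $p_{ij}$, and move to a uniformly random neighbor in $T_j$. Writing $t_q\in T_{i_q}$, define
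$$x=c_{i_0}\;u_{t_0}\;w_{i_0i_1}\;u_{t_1}^R\;w_{i_1i_2}\;u_{t_2}\;w_{i_2i_3}\;u_{t_3}^R\cdots c_{i_r}.$$
The names alternate in direction, and the last name is followed by $c_{i_r}$. We choose $r$ at the end of the proof.

**Lemma 2.** If $\Gamma$ is 3-colorable, then $\mathrm{graph}_k(x)\le m^{O(1)}$ for every $r$ and every outcome of the chain.

*Proof.* Partition $H$ into $m$-cliques. Each vertex lies in exactly $D$ of them. For each clique $X$, take two copies $B_X^+$ and $B_X^-$ of $B$, with the leaves removed and the leaf edges left dangling. For each $t\in T_i$, take a $(k,h)$-butterfly, and color its layers with the successive symbols of $c_iu_tc_i$. Identify its $D$ inputs with the $i$th leaf edges of the copies $B^+_X$ with $t\in X$. Identify its outputs with those of the copies $B^-_X$ in the same way.

The resulting graph is $k$-regular and has $m^{O(1)}$ edges. To trace $x$, cross the butterflies of $t_0,t_1,\dots$ alternately forward and backward. Between the butterflies of $t_{q-1}$ and $t_q$, pass through the appropriate copy of $B$ for the clique containing the edge $t_{q-1}t_q$. Fact 1 provides the required path in each butterfly. $\square$

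For the converse, put $\eta=k^{-2\rho-2h}$. Note that $1/\eta=m^{O(1)}$.

**Lemma 3.** Suppose that $\Gamma$ is not 3-colorable. Let $G$ be a fixed edge-colored graph of maximum degree at most $k$ with at most $N$ vertices. The probability that the chain traverses $e^*$ at least $R$ times and $G$ has a partial walk with trace $x$ is at most
$$2mk^{4h+1}N\exp(-\eta^2R/2).$$

*Proof.* A *port* is a triple $(e,i,\sigma)$, where $e$ is an arc of $G$ of color $c_i$ and $\sigma\in\{+,-\}$. A *link* is a triple $\lambda=(P,t,\sigma)$, where $t\in T_i$ for some $i$, and $P$ is a partial walk in $G$ with trace $c_iu_tc_i$ if $\sigma=+$, or $c_iu_t^Rc_i$ if $\sigma=-$. We write $t(\lambda)=t$. The link *starts* at $(e,i,\sigma)$, where $e$ is the first arc of $P$. Its reverse $\bar\lambda$ is obtained by reversing $P$ and changing the sign. A link is determined by its port and its partial walk, so there are at most $2mk^{2h+1}N$ links.

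We first give each link a weight. For a port $(e,i,\sigma)$, define sets of colors by
$$(A_0,A_1,\dots,A_{2h})=(\{c_i\},\{0\},C_1,C_0,\dots,C_0,C_1,\{0\},\{c_i\}).$$
Consecutive sets are disjoint, and $A_j=A_{2h-j}$. The *link experiment* at this port begins with $e$. For $j=1,\dots,2h$, it appends a uniformly random outgoing arc with color in $A_j$, and fails if there is none. Let $a(\lambda)$ be the probability that the experiment at the starting port of $\lambda$ produces the partial walk of $\lambda$.

Let $v_1,\dots,v_{2h}$ be the successive inner vertices of that partial walk, and let $\deg_A(v)$ count the arcs leaving $v$ with color in $A$. Then
$$a(\lambda)^{-1}=\prod_{j=1}^{2h}\deg_{A_j}(v_j),\qquad a(\bar\lambda)^{-1}=\prod_{j=1}^{2h}\deg_{A_{j-1}}(v_j).$$
The two factors at $v_j$ have sum at most $k$, and hence product at most $s$. Therefore
$$a(\lambda)\ge k^{-2h},\qquad \sqrt{a(\lambda)a(\bar\lambda)}\ge 1/D. \tag{1}$$

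We now define a random *step* from a link $\lambda$ starting at $(e,i,\sigma)$. It has two phases.

1. A walker in $G$ traverses $\bar e$, while a token in $B$ moves from leaf $i$ along its edge. Suppose that the token is at a non-leaf vertex and the last color was $c$. At most $d$ arcs with colors in $\{1,\dots,k\}\setminus\{c\}$ leave the walker's vertex. The walker takes each of them with probability $1/d$, and the step fails with the remaining probability. The token follows the edge of the same color. The phase ends when the token reaches a leaf $j$. Let $f$ be the walker's last arc.
2. Run the link experiment at $(f,j,\sigma)$. The step succeeds with result $\mu$ if the experiment produces the partial walk of a link $\mu$ starting there and $t(\mu)$ is adjacent to $t(\lambda)$ in $H$. Otherwise the step fails.

Every possible run of a step, successful or not, has probability at least $\eta$.

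Let $Q(\lambda,\mu)$ be the probability that a step from $\lambda$ has result $\mu$. It is zero unless $\lambda$ and $\mu$ have the same sign and $t(\lambda)t(\mu)$ is an edge of $H$. In that case, if their ports are $(e,i,\sigma)$ and $(f,j,\sigma)$, we have
$$Q(\lambda,\mu)=p_{ij}\,W(\lambda,\mu)\,a(\mu).$$
Here $W(\lambda,\mu)$ counts the partial walks with trace $w_{ij}$ that begin with $\bar e$ and end with $f$. Reversing them shows that $W$ is symmetric. Hence the matrix
$$S(\lambda,\mu)=\sqrt{a(\lambda)/a(\mu)}\;Q(\lambda,\mu)$$
is symmetric and similar to $Q$.

Call $\lambda$ and $\mu$ *neighbors* if $S(\lambda,\mu)>0$, and call the connected components of this relation *classes*. A class is *marked* if it contains neighbors $\lambda,\mu$ with $\{t(\lambda),t(\mu)\}=e^*$. A link is *safe* if a step from it cannot fail.

**Claim 1.** If $\lambda$ and all its neighbors are safe, then the class of $\lambda$ is not marked.

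*Proof.* Let $\lambda$ start at $(e,i,\sigma)$. Suppose that a run of phase 1 from $\lambda$ reaches a vertex $v$ by color $c$, with the token at a non-leaf vertex. Since $\lambda$ is safe, $v$ has $d$ outgoing arcs with colors in $\{1,\dots,k\}\setminus\{c\}$.

Suppose that two of these arcs have the same color $c'$. Continue the run through one of them. It ends with a neighbor $\mu$ of $\lambda$. The reverse of its first phase is a possible first phase from $\mu$. That run reaches $v$ by color $c'$ and finds at most $d-1$ available arcs. Thus $\mu$ is not safe, a contradiction. So $v$ has exactly one outgoing arc of each color $1,\dots,k$.

Following colors from $\bar e$ therefore defines a color-preserving homomorphism $\psi:B\to G$ that is bijective on the arcs leaving each non-leaf vertex. Let $e_j$ be the image of the arc entering leaf $j$, so that $e_i=e$. Let $L_j$ be the set of links starting at $(e_j,j,\sigma)$.

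Phase 1 from a link of $L_j$ follows $\psi$. It reaches exactly the ports $(e_l,l,\sigma)$ with $l\ne j$, each with positive probability. This has two consequences. First, the class of $\lambda$ is contained in $\bigcup_jL_j$. Second, if some link of $L_j$ is safe, then every $L_l$ with $l\ne j$ is nonempty and consists of neighbors of that link.

Applying the second consequence to $\lambda$, we see that every $L_j$ is nonempty and that all links of $L_j$ are safe for $j\ne i$. Applying it to these links, we see that any two links from different sets $L_j$ are neighbors. Thus every choice of one link from each $L_j$ gives an $m$-clique of $H$. If the class were marked, one such clique would contain $e^*$, contrary to Lemma 1(c). $\square$

The matrices $Q$ and $S$ are block diagonal, with one block for each class. The row sums of $Q$ are at most $1$, so every block of $S$ has spectral norm at most $1$. By Claim 1, an attempt to make two consecutive steps from a link in a marked class fails with probability at least $\eta^2$. The row sums of $Q^2$ on such a class are thus at most $1-\eta^2$. Hence the corresponding block of $S$ has norm at most $\theta=\sqrt{1-\eta^2}$.

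Let $S'$ be obtained from $S$ by dividing the marked blocks by $\theta$. Let $J$ be the permutation matrix of $\lambda\mapsto\bar\lambda$. We have shown that
$$\|JS'\|\le1. \tag{2}$$

A partial walk with trace $x$ consists of links $\lambda_0,\dots,\lambda_r$, with signs $+,-,+,\dots$ and $t(\lambda_q)=t_q$, together with connecting partial walks. The $q$th connection begins with the last arc of $\lambda_{q-1}$ and ends with the first arc of $\lambda_q$. There are $W(\bar\lambda_{q-1},\lambda_q)$ choices for it. The probability in the lemma is at most the corresponding expected number of partial walks, which is
$$\sum_{\lambda_0,\dots,\lambda_r}\ \prod_{q=1}^r\frac{p_{i_{q-1}i_q}\,W(\bar\lambda_{q-1},\lambda_q)}{D}. \tag{3}$$
The sum is over the sequences of links with signs $+,-,+,\dots$ whose vertices $t(\lambda_q)$ form a possible run of the chain with at least $R$ traversals of $e^*$.

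For such a sequence, the weights occurring in $\prod_qS(\bar\lambda_{q-1},\lambda_q)$ multiply to
$$\sqrt{a(\bar\lambda_0)a(\lambda_r)}\ \prod_{q=1}^{r-1}\sqrt{a(\lambda_q)a(\bar\lambda_q)}\ \ge\ k^{-2h}D^{-r},$$
by (1). Moreover, at least $R$ of the entries $S(\bar\lambda_{q-1},\lambda_q)$ lie in marked blocks. Hence each term of (3) is at most $k^{2h}\theta^R\prod_qS'(\bar\lambda_{q-1},\lambda_q)$. Summing over all sequences of links and using (2), we bound (3) by
$$k^{2h}\theta^R\,\mathbf 1^{\mathsf T}(JS')^r\mathbf 1\ \le\ k^{2h}\theta^R\cdot2mk^{2h+1}N.$$
Since $\theta\le\exp(-\eta^2/2)$, the lemma follows. $\square$

*Proof of Theorem 1.* By adding isolated vertices to $\Gamma$, we may assume that $m$ is sufficiently large. For an integer constant $A$ chosen below, put
$$N=m^A,\qquad R=10\eta^{-2}N\lceil\log_2N\rceil,\qquad r=4RD|V(H)|/\eta .$$
There is a constant $C$, independent of $A$, such that $N\le n\le m^CN\log_2N$ and the bound in Lemma 2 is at most $m^C$. Take $A\ge(C+1)/\varepsilon$. Then
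$$m^C\le n^\varepsilon,\qquad n^{1-\varepsilon}\le m^{(A+C+1)(1-\varepsilon)}\le N.$$
The construction takes polynomial time, and Lemma 2 gives the first assertion.

Suppose that $\Gamma$ is not 3-colorable. The transition probabilities of the chain are symmetric, so its stationary distribution on the component containing $e^*$ is uniform. Consider the induced chain on the arcs of this component. The arc of $e^*$ directed toward $t_0$ has stationary probability at least $\eta/(D|V(H)|)$, and its mean return time is the reciprocal of that probability. The expected time needed for $R$ traversals is therefore at most $r/4$. By Markov's inequality, there are at least $R$ traversals with probability at least $3/4$.

A connected graph with fewer than $N$ edges has at most $N$ vertices. Up to isomorphism, there are at most $((k+1)N^2+1)^N\le N^{3N}$ such graphs over our colors. By Lemma 3, the probability that there are at least $R$ traversals and $\mathrm{graph}_k(x)<N$ is at most
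$$N^{3N}\cdot2mk^{4h+1}N\cdot N^{-5N}\le 1/8 .$$
So $\mathrm{graph}_k(x)\ge N\ge n^{1-\varepsilon}$ with probability at least $5/8$. Finally, the chain can be sampled with polynomially many fair coin flips, using only permitted transitions, within total variation distance $1/8$. $\square$

## 4. Inferring a tree of bounded degree from a walk

We now require the inferred graph to be a tree. In this case no randomness is needed.

**Theorem 2.** Let $k\ge3$ and $0<\varepsilon<1/2$. For strings $x$ of length $n$ over $k+1$ colors, it is NP-hard to distinguish $\mathrm{tree}_k(x)\le n^\varepsilon$ from $\mathrm{tree}_k(x)\ge n^{1-\varepsilon}$.

We use two known results on the chromatic number $\chi$ of a graph $\Gamma$ with $M$ vertices.

**Fact 2.**

1. (Zuckerman [14], derandomizing Feige and Kilian [6].) For every fixed $0<\gamma<1/2$, it is NP-hard to distinguish $\chi\le M^\gamma$ from $\chi\ge M^{1-\gamma}$.
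2. (Lovász [9], with linear programming duality.) There are nonnegative vertex weights of total at least $\chi/(1+\ln M)$ such that every independent set has weight at most $1$.

Fix an integer constant $b$, and let $V(\Gamma)=\{1,\dots,M\}$. Two tuples $\mathbf v,\mathbf v'\in V(\Gamma)^b$ *conflict* if $v_j$ and $v'_j$ are adjacent for some $j$.

Take a rooted tree of size $O(M^2)$ with at least $b|E(\Gamma)|$ leaves, in which every non-leaf vertex has $k-1$ children. Add a *top edge* above its root, and call the result the *skeleton*. For each $j\le b$ and each edge $uv$ of $\Gamma$, reserve a separate leaf, called the *site* $(j,uv)$. Let $U$ be the tree obtained by giving every site $k$ children.

For a tuple $\mathbf v$, let $U(\mathbf v)$ be the subtree of $U$ consisting of the skeleton and the following children of each site $(j,uv)$ with $u<v$:

- the first $k-1$ children, if $v_j=u$;
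- the last child, if $v_j=v$;
- no children, otherwise.

The union of the trees $U(\mathbf v)$ over a set of tuples has maximum degree at most $k$ exactly when the set is conflict-free.

We next define a tree $F$. Start with a rooted binary tree whose $2bM$ leaves are indexed by the pairs $(j,v)$ with $1\le j\le2b$ and $v\in V(\Gamma)$. Below leaf $(j,v)$, hang a path of length $\ell=b\lceil\log_2M\rceil$, called a *stem*. At its end, hang a copy $U_{j,v}$ of $U$ by its top edge. The tree $F$ has maximum degree at most $k+1$, so we can color it properly with $k+1$ colors.

For a tuple $\mathbf v$, put $v_{b+j}=v_j$ for $1\le j\le b$. The *tour* of $\mathbf v$ does the following for $j=1,\dots,2b$. It descends from the root of $F$ to $U_{j,v_j}$, traverses the copy of $U(\mathbf v)$ there depth-first, and returns to the root. Each depth-first traversal, including both passages of the top edge, is called a *visit*. Let $x$ be the trace of all $M^b$ tours, taken one after another. Then
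$$M^b\le n=O(M^{b+2}).$$

**Lemma 4.** $\mathrm{tree}_k(x)=O(\chi^bM^3)$.

*Proof.* A $\chi$-coloring of $\Gamma$, applied to each coordinate, divides the tuples into $\chi^b\le2^\ell$ conflict-free classes. Replace each stem by a tree with at most two children per vertex and with one leaf for each class, all at depth $\ell$. Every edge at a given depth receives the color of the corresponding stem edge. Below the leaf of a class, hang the union of the trees $U(\mathbf v)$ over that class, colored as in the original copy of $U$.

The resulting tree has maximum degree at most $k$ and $O(M\chi^b(\ell+M^2))$ edges. Each tour can be traced from the root back to the root by using the leaves of its class. $\square$

**Lemma 5.** If a tree $T$ with $N$ edges and maximum degree at most $k$ realizes $x$, then $V(\Gamma)^b$ is covered by at most $3N+2$ conflict-free sets.

*Proof.* We first fold $T$ into $F$, as in [10]. Extend $F$ to the infinite properly colored $(k+1)$-regular tree. Map the initial vertex of the walk in $T$ to the root of $F$, and extend the map by following colors. This is well defined because $T$ is a tree. The image of the walk has trace $x$, so it is the walk that defines $x$. We obtain a homomorphism $\varphi:T\to F$, and we can speak of tours and visits in $T$.

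Call a visit *closed at $g$* if its two passages of the top edge use the same edge $g$ of $T$.

**Claim 2.** The tuples having a visit closed at a given edge $g$ form a conflict-free set.

*Proof.* Such a visit returns to its starting vertex, so it uses every edge of $T$ an even number of times. Its image uses every edge of a copy of $U(\mathbf v)$ exactly twice. Hence $\varphi$ maps the visited subtree bijectively on edges, and therefore isomorphically, onto that copy.

Consider two visits closed at $g$. Their copies of the skeleton in $T$ coincide, by induction downward from $g$. Indeed, each vertex with children in the first skeleton already has $k$ edges there, so the second visit must use the same edges. If the two tuples conflicted, some site would have degree $k+1$ in $T$. $\square$

**Claim 3.** At most $2(N+1)$ tuples have no closed visit.

*Proof.* Root $T$ arbitrarily. Let $\mathbf v$ have no closed visit, let its tour lead from $y$ to $z$, and let $P$ be the path from $y$ to $z$ in $T$. The visits of the tour lie over distinct copies of $U$. Thus its $4b$ passages of top edges use $4b$ distinct edges of $T$, each exactly once during the tour. These edges must lie on $P$, in the order in which the tour uses them.

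The path $P$ first ascends and then descends. Either the ascending part contains these edges for visits $1,\dots,b$, or the descending part contains them for visits $b+1,\dots,2b$.

Suppose that $\mathbf v$ and $\mathbf v'$ are both of the first kind and have the same initial vertex $y$. Their ascending parts are initial segments of the path from $y$ to the root. Say that the one for $\mathbf v$ is contained in the one for $\mathbf v'$. Then the tour of $\mathbf v'$ uses an edge over the top edge of $U_{j,v_j}$ for every $j\le b$. This forces $\mathbf v'=\mathbf v$.

So $y$ determines a tuple of the first kind. In the same way, $z$ determines a tuple of the second kind. Since $T$ has $N+1$ vertices, the claim follows. $\square$

The $N$ sets of Claim 2 and the singletons of Claim 3 give the required cover. $\square$

*Proof of Theorem 2.* Take the weights of Fact 2, and give each tuple the product of the weights of its coordinates. A conflict-free set is contained in a product of $b$ independent sets, so its weight is at most $1$. By Lemma 5,
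$$3\,\mathrm{tree}_k(x)+2\ge\bigl(\chi/(1+\ln M)\bigr)^b .$$
Choose $\gamma=\varepsilon/4$ and $b\ge8/\varepsilon$. Graphs of bounded size can be decided directly, so let $M$ be sufficiently large. If $\chi\le M^\gamma$, Lemma 4 gives
$$\mathrm{tree}_k(x)=O(M^{\gamma b+3})\le M^{\varepsilon b}\le n^\varepsilon.$$
If $\chi\ge M^{1-\gamma}$, then
$$\mathrm{tree}_k(x)\ge M^{(1-\gamma)b-1}\ge n^{1-\varepsilon},$$
because $(1-\gamma)b-1>(1-\varepsilon)(b+2)$. $\square$

## 5. Approximabilities

The two gap theorems exclude Occam algorithms for both problems. Taking $c=1$ below excludes the approximation ratio $n^{1-\varepsilon}$, whereas the linear chain achieves the ratio $n$.

**Corollary 1.** Fix $k\ge3$, $c\ge1$ and $0<\varepsilon<1$, and consider strings $x$ of length $n$ over $k+1$ colors.

1. Unless NP = ZPP, no deterministic polynomial-time algorithm always realizes $x$ by a graph of maximum degree at most $k$ with at most $\mathrm{graph}_k(x)^c\,n^{1-\varepsilon}$ edges.
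2. Unless P = NP, no deterministic polynomial-time algorithm always realizes $x$ by a tree of maximum degree at most $k$ with at most $\mathrm{tree}_k(x)^c\,n^{1-\varepsilon}$ edges.

*Proof.* Apply Theorems 1 and 2 with $\varepsilon'=\varepsilon/(c+2)$. When the optimum is at most $n^{\varepsilon'}$, such an algorithm returns at most $n^{1-2\varepsilon'}$ edges. It therefore separates the two cases. For trees this gives P = NP. For graphs it puts 3-colorability in coRP, which implies NP = ZPP. $\square$

One may ask whether a larger alphabet would preserve the hardness for graphs against algorithms that exceed the degree bound by any constant factor. The next theorem shows that it would not.

**Theorem 3.** Fix $k\ge2$. There is a polynomial-time algorithm that, given a string $x$ over any alphabet, realizes $x$ by a graph of maximum degree at most $2k+1$ with at most $(\mathrm{graph}_k(x)+2)^{O(k\log k)}$ edges. The constant in the exponent is absolute.

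*Proof.* Put $N=\mathrm{graph}_k(x)$ and $s=\lfloor(2k+1)^2/4\rfloor=k(k+1)$. For $h=2,3,\dots$, cut $x$ into blocks of length $2h$, padding the last block arbitrarily. Let $Y_h$ be the set of distinct blocks. Stop at the first $h$ with $|Y_h|\le s^h$.

Every unpadded block is the trace of a partial walk in an optimal graph. Hence
$$|Y_h|\le(N+1)k^{2h}+1\le (N+2)k^{2h}.$$
Since $s^h=k^{2h}(1+1/k)^h\ge k^{2h}2^{h/k}$, the search stops with $h\le\lceil k\log_2(N+2)\rceil$.

Number the blocks in $Y_h$. For each $w\in Y_h$, take a $(2k+1,h)$-butterfly and color its layers $1,\dots,2h$ with the symbols of $w$. For all $w,w'\in Y_h$, identify output number $w'$ of the butterfly of $w$ with input number $w$ of the butterfly of $w'$. Discard the remaining dangling edges.

By Fact 1, every concatenation of blocks from $Y_h$ is the trace of a partial walk in this graph. Trace $x$ and keep the edges used. There are at most $2hs^{2h}=(N+2)^{O(k\log k)}$ of them. Since $N\le|x|$, the construction takes polynomial time. $\square$

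We leave two questions open: whether the reduction of Theorem 1 can be made deterministic, and whether Theorem 3 holds with degree $k+1$ in place of $2k+1$ for $k\ge3$.

## References

[1] J. A. Aslam and R. L. Rivest. Inferring graphs from walks. In *Proc. 3rd Workshop on Computational Learning Theory*, pages 359–370, 1990.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inform. Process. Lett.*, 24:377–380, 1987.

[3] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proc. 55th IEEE Symp. Foundations of Computer Science*, 2014. arXiv:1408.0828.

[4] P. Crescenzi and V. Kann. *A Compendium of NP Optimization Problems*, entry "Minimum Graph Inference". Online edition, 2000.

[5] R. C. Dumitru, R. Yoshinaka, and A. Shinohara. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621, 2026.

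[6] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. System Sci.*, 57:187–199, 1998.

[7] I. Holyer. The NP-completeness of some edge-partition problems. *SIAM J. Comput.*, 10:713–717, 1981.

[8] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.

[9] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13:383–390, 1975.

[10] O. Maruyama and S. Miyano. Inferring a tree from walks. Technical Report RIFIS-TR-CS-51, Kyushu University, 1991; revised 1995.

[11] O. Maruyama and S. Miyano. Graph inference from a walk for trees of bounded degree 3 is NP-complete. In *Proc. 20th Symp. Mathematical Foundations of Computer Science*, LNCS 969, 1995.

[12] L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. Assoc. Comput. Mach.*, 40:95–142, 1993.

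[13] V. Raghavan. Bounded degree graph inference from walks. *J. Comput. System Sci.*, 49:108–132, 1994.

[14] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
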